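# Near-Optimal Schedules for Independent Anytime Algorithms: The Case of a Shared Processor and a Deadline

Claude

*Autonomous unpublished manuscript*

## Abstract

Finkelstein, Markovitch and Rivlin studied how to interleave independent processes on one processor so as to minimize the expected time until the first success or a deadline. Their chain theorem leads to a search that may take exponential time. We consider any number of processes whose performance profiles are given as tables, and write $|I|$ for the input length. From a new necessary condition for optimality, we derive an algorithm that finds a schedule within a factor $1+\varepsilon$ of optimal. It can be run in time $2^{\tilde O(\varepsilon^{-1/2})}\mathrm{poly}(|I|)$ or in time $|I|^{\tilde O(\varepsilon^{-1/3})}$. More generally, for $0\le\alpha\le\beta$, time $|I|^{O(\varepsilon^{-\alpha})}2^{O(\varepsilon^{-\beta})}$ suffices when $\alpha+2\beta>1$. We show that it does not suffice when $\alpha+2\beta<1$, unless 3SAT with $m$ clauses can be solved in time $2^{O(m^c)}$ for some $c<1$. We also prove that exact optimization is strongly NP-hard.

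## 1. Introduction

Suppose that a planner holds several hundred unrelated starting configurations of a search problem, and that solving any one of them is enough. It has one processor and one minute. In what order should it work on them, and when should it switch?

Suppose next that an engineer can run several diagnostic procedures on a single test bench. Each may expose a fault at one of several checkpoints, and the bench must be released in the evening. Should she start a promising procedure that needs most of the day?

Both tasks involve independent processes that can be suspended and resumed. Work ends at the first success or at the deadline, and we wish to minimize its expected duration.

Finkelstein, Markovitch and Rivlin (2003) formalized this problem. Their chain theorem (Theorem 2, and Theorem 3 with a deadline) constrains each switch point of an optimal schedule for $n$ processes in terms of the preceding $2n-2$ values. Their algorithm optimizes over $2n-3$ real parameters, with a branch-and-bound search for each choice. They point out that both stages may be exponential.

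Without a deadline, the problem for tabulated profiles is solved by a classical ratio rule (Garey, 1973; Kadane & Simon, 1977; Monma & Sidney, 1979). This rule is a form of the Gittins index (Gittins, 1979; Dumitriu, Tetali, & Winkler, 2003). With a deadline it is no longer optimal.

Sayag, Fine and Mansour (2006) and Streeter, Golovin and Smith (2007) allow correlated running times, described by a sample. Their exact and nearly exact algorithms are exponential in $n$, and the greedy algorithm of Streeter et al. has approximation ratio 4.

Several neighboring problems have different objectives. Minimizing a weighted sum of a nonlinear function of job completion times is strongly NP-hard (Höhn & Jacobs, 2015) and has an approximation scheme (Megow & Verschae, 2013). There the weights add rather than multiply, and a job has a single completion point. Agnetis, Hermans, Leus and Rostami (2022) prove hardness for unit-time tests on parallel testers under a deadline. For independent processes on one processor with a deadline, we know of no earlier hardness result and no approximation scheme that is polynomial in $n$.

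This paper provides both, with matching exponents. For tables with $N$ entries in total and any integer $1\le k\le 1/\varepsilon$, we compute a $(1+\varepsilon)$-optimal schedule in time

$$N^{k}\cdot 2^{O\left(\log^2(1/\varepsilon)/\sqrt{k\varepsilon}\right)}\cdot \mathrm{poly}(|I|).$$

We then prove strong NP-hardness. Under the assumption on 3SAT stated in the abstract, we also show that the powers of $1/\varepsilon$ in this trade-off cannot be improved.

## 2. Motivation

Let the deadline be 4. One process succeeds after exactly 3 time units with probability $4/5$, and otherwise never. Four other processes each succeed after exactly 1 unit with probability $1/4$, and otherwise never.

The ratio of time to success probability is $3.75$ for the long process and $4$ for the short ones. The ratio rule therefore starts with the long process and has expected cost $3+1/5=3.2$. Running only the short processes costs $1+3/4+9/16+27/64\approx2.73$.

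The rule fails because of a process that occupies a large part of the available time. Section 4 shows, roughly, that the rule can be trusted except for such processes and for a final portion of the schedule. Fewer than $k$ processes can each use more than a $1/k$ fraction of the time, so we can enumerate them. The final portion affects the cost only on the scale $1/k$, so it needs to be optimized only to relative accuracy $k\varepsilon$. These two tasks give the two factors in the running time.

## 3. A Framework for Scheduling with a Deadline

Process $i$ succeeds once it has received $\tau_i\in(0,\infty]$ units of processor time. The variables $\tau_1,\dots,\tau_n$ are independent, and $S_i(t)=\Pr[\tau_i>t]$. In the notation of Finkelstein et al., $S_i=1-p_iF_i$.

A *schedule* consists of continuous non-decreasing functions $\sigma_i$ with $\sigma_i(0)=0$ and $\sum_i\sigma_i(t)\le t$. Here $\sigma_i(t)$ is the time given to process $i$ up to time $t$. This covers both suspend-resume scheduling and intensity control. For a deadline $T>0$, the expected cost is

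$$E(\sigma)=\int_0^T\prod_{i=1}^n S_i(\sigma_i(t))\,dt. \tag{1}$$

This is objective (6) of Finkelstein et al., with the deadline of their Section 4.5. We denote its optimal value by $\mathrm{OPT}$.

The profiles are *tabulated* if each $S_i$ is a step function on $[0,T]$ whose jump points and values are listed. These numbers and $T$ are rational, and we assume that there is at least one jump. Let $X_i$ consist of $0$ and the jump points of $S_i$ in $(0,T]$, and put $N=\sum_i|X_i|$. We use tabulated profiles everywhere except in Section 4.3. We also assume $S_i(T)>0$ for all $i$, until the proof of Theorem 2 removes this assumption.

A *step* of process $i$ is the interval between two consecutive points of $X_i$. An *allocation* is a vector $x\in\prod_iX_i$. Its length and failure probability are

$$L_x=\sum_i x_i,\qquad Q_x=\prod_iS_i(x_i).$$

We allow $L_x>T$. An *ordering* of $x$ runs all steps lying in the intervals $[0,x_i]$ back to back, keeping the steps of each process in their natural order.

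We describe the ratio rule through a penalty for giving up, following Whittle (1980). For $r\ge0$, let

$$C_i(r,y)=\int_0^yS_i(t)\,dt+rS_i(y),\qquad V_i(r,\ell)=\min_{y\in X_i,\ y\le \ell}C_i(r,y),$$

and let $y_i(r,\ell)$ be the largest minimizer.

As a function of $r$, $V_i$ is concave and piecewise linear, with right derivative $S_i(y_i(r,\ell))$. Hence $y_i(\cdot,x_i)$ is a right-continuous step function that rises from $0$ to $x_i$. If it jumps from $y$ to $z$ at $r$, we call $(y,z]$ a *block* of *grade* $r$. In that case $C_i(r,y)=C_i(r,z)$, so

$$r=\frac{\int_y^zS_i(t)\,dt}{S_i(y)-S_i(z)}. \tag{2}$$

The *index ordering* of $x$ runs its blocks, each without interruption, in order of non-decreasing grade. The probability that all blocks of grade at most $r$ fail is

$$P_x(r)=\prod_iS_i(y_i(r,x_i)).$$

## 4. Suspend-Resume Scheduling with a Deadline

We first reduce the problem to the choice of an allocation. The ordering argument below is the classical ratio rule, proved by the method of Weber (1992).

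**Claim 1** *Let*

$$G(x)=\int_0^\infty\big(P_x(r)-Q_x\big)\,dr+Q_x(T-L_x). \tag{3}$$

*For every allocation $x$, we have $G(x)\ge Q_xT$, and the index ordering of $x$ costs at most $G(x)$. Moreover, $\mathrm{OPT}=\min_xG(x)$, and some minimizer has $L_x\le T$.*

**Proof:** Charge an ordering the time of its first success, even if that is after $T$, and charge $T$ if it has no success. The expected charge is at least $Q_xT$, and it is at least the true cost. It equals $A+Q_x(T-L_x)$, where $A$ is the expected time until the first success or the end of the ordering.

For a step $(y,z]$ of process $i$, let $\omega$ be the probability that no other process has succeeded before it. The step contributes $\omega\int_y^zS_i$ to $A$. It contains the first success with probability $\omega(S_i(y)-S_i(z))$.

Along a block of grade $r$, the numbers $\int_y^zS_i-r(S_i(y)-S_i(z))$ have non-negative partial sums and total zero, because both ends of the block minimize $C_i(r,\cdot)$. The weights $\omega$ do not increase along the block. Summation by parts shows that $A$ is at least the expected grade of the block containing the first success, counted as $0$ if there is none.

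That grade is at least the smallest grade of a block that contains the success time of its process. Both inequalities are equalities for the index ordering. The smallest such grade exists and exceeds $r$ with probability $P_x(r)-Q_x$. Thus $G(x)$ is the least expected charge of an ordering of $x$, and the index ordering attains it.

Finally, take any schedule and run the steps that it completes by time $T$ back to back, in order of completion. No step finishes later than before. This is an ordering of length at most $T$ whose expected charge is at most the cost of the schedule. *Q.E.D.*

We call $x$ *optimal* if it minimizes $G$ and $L_x\le T$.

### 4.1 A Necessary Condition for an Optimal Allocation

Put $\varphi(w)=e^w-1$ and

$$W_x(r)=\ln\frac{P_x(r)}{Q_x}=\sum_i w_i(r,x_i),\qquad w_i(r,x_i)=\ln\frac{S_i(y_i(r,x_i))}{S_i(x_i)}.$$

Each $w_i$ is non-negative, non-increasing in $r$, and eventually zero. Define the *reserve* of $x$ at grade $r$ by

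$$Z_x(r)=\int_r^\infty\varphi(W_x(\rho))\,d\rho+T-L_x.$$

For every $r\ge0$, equation (3) can be rewritten as

$$G(x)=\int_0^rP_x(\rho)\,d\rho-Q_x\big(r-Z_x(r)\big). \tag{4}$$

The next theorem says that while the reserve is large, an optimal allocation includes all short pieces of work recommended by the ratio rule.

**Theorem 1 (The reserve theorem)** *Let the profiles be tabulated and positive on $[0,T]$, let $x$ be optimal, and let $r\ge0$ and $\ell>0$. If $Z_x(r)>\min(r,\ell)$, then $x_i\ge y_i(r,\ell)$ for every $i$.*

**Proof:** Suppose that $z=y_i(r,\ell)>x_i$. Obtain $x'$ from $x$ by replacing $x_i$ with $z$. Then $y_i(\rho,z)=z$ for all $\rho\ge r$. Write

$$y=y_i(r,x_i),\qquad s=S_i(x_i),\qquad s'=S_i(z)<s.$$

Let $R(\rho)=\prod_{j\ne i}S_j(y_j(\rho,x_j))$. This function is non-increasing, with limit $R_\infty=Q_x/s$.

The function $C_i(\rho,x_i)-V_i(\rho,x_i)$ vanishes for large $\rho$. Integrating its derivative gives

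$$a:=\int_r^\infty\big(S_i(y_i(\rho,x_i))-s\big)\,d\rho=C_i(r,x_i)-C_i(r,y).$$

Put

$$c=a+\int_{x_i}^zS_i=\int_y^zS_i-r\big(S_i(y)-s\big). \tag{5}$$

We first compare $x$ and $x'$ on the grades below $r$. The function $U(\rho)=V_i(\rho,x_i)-V_i(\rho,z)$ is non-negative, with $U(0)=0$ and $U(r)=r(s-s')-c$. Since $R$ is non-increasing, integration by parts gives

$$\int_0^r(P_x-P_{x'})=\int_0^rR\,U'\ge R_\infty U(r)=r(Q_x-Q_{x'})-R_\infty c. \tag{6}$$

For the grades above $r$, let $\Psi=Q_xZ_x(r)$ and $\Psi'=Q_{x'}Z_{x'}(r)$. Then

$$\Psi'=s'\Big[\int_r^\infty(R-R_\infty)+R_\infty(T-L_x-z+x_i)\Big].$$

Comparing this with the definition of $\Psi$, we obtain

$$\frac{s}{s'}\Psi'=\Psi-\int_r^\infty\big(S_i(y_i(\rho,x_i))-s\big)R(\rho)\,d\rho-R_\infty s(z-x_i)\le\Psi-R_\infty c. \tag{7}$$

Together, (4), (6) and (7) yield

$$G(x)-G(x')\ge\Big(1-\frac{s'}{s}\Big)(\Psi-R_\infty c).$$

Since $x$ minimizes $G$, we have $\Psi\le R_\infty c$, that is, $Z_x(r)\le c/s$.

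From $U(r)\ge0$ we get $c\le rs$. If $\ell\le r$, then (5) and $z-y\le\ell$ also give

$$c\le\ell S_i(y)-r(S_i(y)-s)\le\ell s.$$

Thus $Z_x(r)\le\min(r,\ell)$, contrary to the assumption. *Q.E.D.*

Let $\Gamma$ consist of $0$, the ratios (2) for all $i$ and all $y<z$ in $X_i$, and one number larger than $T$ and all these ratios. Then $|\Gamma|\le N^2$.

**Corollary 1** *Let $x$ be optimal, let $k$ be a positive integer, and let $\ell=T/k$. Fewer than $k$ processes have $x_i>\ell$. Moreover, there are consecutive elements $r^-<r$ of $\Gamma$ such that $x_i\ge y_i(r^-,\ell)$ for all $i$, and*

$$\int_r^\infty\varphi(W_x(\rho))\,d\rho\le\min(r,\ell),\qquad Z_x(r)\le r. \tag{8}$$

**Proof:** The first statement follows from $L_x\le T$. Condition (8) holds at the largest element of $\Gamma$. It fails at $0$, since $Z_x(0)=G(x)/Q_x\ge T$. Let $r$ be the smallest element at which it holds. It fails at the preceding element $r^-$, and $T-L_x\ge0$, so $Z_x(r^-)>\min(r^-,\ell)$. Now apply Theorem 1. *Q.E.D.*

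### 4.2 A Near-Optimal Solution for $n$ Processes: an Algorithm

The algorithm summarizes the grades above $r$ by a short vector that is additive over the processes.

Let $1/\varepsilon\ge2$ be an integer, let $\varepsilon\le\eta\le1$, and put $\Lambda=1+\ln(1+1/\varepsilon)$. A *grid* is a sequence

$$\varepsilon=\xi_1<\dots<\xi_D=\lceil1/\eta\rceil$$

of multiples of $\varepsilon^2$, with $D\le4\Lambda/\sqrt\eta$. Its *cells* are the intervals $[\xi_j,\xi_{j+1}]$ and $[\xi_D,\infty)$. The *sketch* of a function lists its $D$ values at the grid points and its $D$ integrals over the cells.

**Lemma 1** *There is an absolute constant $c_0$ with the following property. Let $w\ge0$ be non-increasing, with $\int_0^\infty\varphi(w)\le1$. Then there is a grid such that every non-increasing $\hat w\ge0$ whose sketch is within $\varepsilon^5$ of that of $w$ in each coordinate satisfies*

$$\int_\varepsilon^\infty\varphi(\hat w)\le\int_\varepsilon^\infty\varphi(w)+c_0\eta.$$

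The square root in the grid size comes from a second-order error estimate, as in the polygonal approximation of convex curves (Dudley, 1974). The next lemma applies the standard technique of trimming a dynamic program (Ibarra & Kim, 1975; Woeginger, 2000) along a balanced tree.

**Lemma 2** *Suppose that $n$ non-empty lists contain at most $N$ options in total. Each option has a vector in $[0,\infty)^J$ and a positive rational weight. A combination takes one option from each list, adds the vectors and multiplies the weights. For $0<\zeta\le1\le\Lambda$, one can compute a set of combinations with the following property. For every combination whose coordinates are at most $\Lambda$, the set contains one of at least the same weight whose vector differs by at most $\zeta$ in each coordinate. The running time is $(2\Lambda\log N/\zeta)^{O(J)}$ times a polynomial in the input length.*

Appendices A.1 and A.2 contain the proofs.

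Given $k\le1/\varepsilon$, the algorithm sets $\ell=T/k$ and $\eta=k\varepsilon$. It enumerates all choices of

- a set $H$ of fewer than $k$ processes, with a value $x_i\in X_i$ for each $i\in H$;
- consecutive elements $r^-<r$ of $\Gamma$;
- a grid.

For each choice, it puts $\mu=\min(r,\ell)$ and does the following.

1. Form the lists $Y_i=\{x_i\}$ for $i\in H$, and $Y_i=X_i\cap[y_i(r^-,\ell),\ell]$ for $i\notin H$.
2. Give option $z\in Y_i$ the weight $S_i(z)$. Its vector is the sketch of $\xi\mapsto w_i(r+\mu\xi,z)$, followed by $z/T$.
3. Apply Lemma 2 with $\zeta=\varepsilon^5$, and evaluate $G$ exactly on each resulting allocation.

It returns the index ordering of the best allocation found.

**Theorem 2** *Consider problem (1) for independent processes with tabulated profiles. For every $0<\varepsilon\le1/2$ and every integer $1\le k\le1/\varepsilon$, a suspend-resume schedule of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be computed deterministically in time*

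$$N^{k}\cdot2^{O\left(\log^2(1/\varepsilon)/\sqrt{k\varepsilon}\right)}\cdot\mathrm{poly}(|I|).$$

**Proof:** It is enough to obtain the factor $1+O(\varepsilon)$ when $1/\varepsilon$ is a sufficiently large integer.

We first remove zeros from the tables. Let $t_{\min}$ be the earliest jump point, so that $\mathrm{OPT}\ge t_{\min}$. Replace each zero by a positive value smaller than both $\varepsilon t_{\min}/T$ and the preceding table value. The cost of every schedule rises by an amount between $0$ and $\varepsilon\,\mathrm{OPT}$.

Let $x$ be optimal. Consider the choice in which $H=\{i:x_i>\ell\}$ carries the values from $x$, and $r^-,r$ come from Corollary 1. Then $x\in\prod_iY_i$. By (8), Lemma 1 applies to $w(\xi)=W_x(r+\mu\xi)$, and we take the grid that it provides.

The vector of $x$ is the sketch of $w$ followed by $L_x/T$. Its coordinates are at most $\Lambda$, because $\varepsilon\varphi(w(\varepsilon))\le1$ and $\int w\le1$. By Lemmas 1 and 2, the algorithm finds an allocation $x'\in\prod_iY_i$ with $Q_{x'}\ge Q_x$ such that, for $r_1=r+\varepsilon\mu$,

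$$Z_{x'}(r_1)-Z_x(r_1)\le c_0\eta\mu+\varepsilon^5T\le(c_0+1)\varepsilon T. \tag{9}$$

For $i\notin H$, $z\in Y_i$ and $\rho<r$, we have $y_i(\rho,\ell)\le y_i(r^-,\ell)\le z\le\ell$, and so $y_i(\rho,z)=y_i(\rho,\ell)$. Hence $P_{x'}=P_x$ on $[0,r)$. Let $P_0$ be their common value on $[r^-,r)$. Both functions are non-increasing, so

$$\int_0^{r_1}(P_{x'}-P_x)\le\varepsilon r(P_0-Q_x)\le\varepsilon G(x). \tag{10}$$

The last inequality uses (3) and $L_x\le T$.

By (8), $Z_x(r_1)\le Z_x(r)\le r_1$. We apply (4) at $r_1$, and then use (10), $Q_{x'}\ge Q_x$, (9) and $Q_{x'}T\le G(x')$:

$$\begin{aligned}
G(x')-G(x)&\le\varepsilon G(x)+Q_x\big(r_1-Z_x(r_1)\big)-Q_{x'}\big(r_1-Z_{x'}(r_1)\big)\\
&\le\varepsilon G(x)+Q_{x'}\big(Z_{x'}(r_1)-Z_x(r_1)\big)\\
&\le\varepsilon G(x)+(c_0+1)\varepsilon G(x').
\end{aligned}$$

Thus $G(x')\le(1+O(\varepsilon))\mathrm{OPT}$, and Claim 1 gives the guarantee.

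For the running time, put $\bar D=4\Lambda/\sqrt{k\varepsilon}$. There are $O(N^{k-1})$ choices of $H$ with its values, at most $N^2$ choices of $r$, and $(1/\varepsilon)^{O(\bar D)}$ grids. Each use of Lemma 2 takes time $(\log N/\varepsilon)^{O(\bar D)}\mathrm{poly}(|I|)$. The inequality $(\ln N)^t\le t^tN$ bounds this by $2^{O(\bar D\log(1/\varepsilon))}\mathrm{poly}(|I|)$. *Q.E.D.*

**Corollary 2** *For tabulated profiles, a $(1+\varepsilon)$-optimal schedule can be computed in time $2^{\tilde O(\varepsilon^{-1/2})}\mathrm{poly}(|I|)$, and also in time $|I|^{\tilde O(\varepsilon^{-1/3})}$, where $\tilde O$ hides powers of $\log(1/\varepsilon)$. For fixed $0\le\alpha\le\beta$ with $\alpha+2\beta>1$, it can be computed in time $|I|^{O(\varepsilon^{-\alpha})}2^{O(\varepsilon^{-\beta})}$.*

**Proof:** Take $k=1$, $k=\lfloor\varepsilon^{-1/3}\rfloor$ and $k=\lfloor\varepsilon^{-\min(\alpha,1)}\rfloor$, respectively. *Q.E.D.*

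### 4.3 Near-Optimal Solutions for General Profiles

**Corollary 3** *Let the $S_i$ be arbitrary survival functions, given by an oracle that returns their exact, rational values at rational points. Suppose that a rational bound $0<B\le\mathrm{OPT}$ is known. Then a $(1+\varepsilon)$-optimal schedule can be obtained by applying Theorem 2 to tables with $N=O\big(n\varepsilon^{-1}\log(nT/(\varepsilon B))\big)$ entries.*

**Proof:** Put $t_0=\varepsilon B/n$, and round each $\tau_i$ up to a point $t_0(1+\varepsilon)^j$ with $j\ge0$. This makes no schedule cheaper, and the rounded value is at most $t_0+(1+\varepsilon)\tau_i$.

Given a schedule $\sigma$, first run each process for time $t_0$, and then follow $\sigma$ stretched by the factor $1+\varepsilon$. On the rounded instance, this costs at most $nt_0+(1+\varepsilon)E(\sigma)$. The rounded optimum is therefore at most $(1+2\varepsilon)\mathrm{OPT}$. It remains to rescale $\varepsilon$. *Q.E.D.*

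## 5. Limits on Efficient Scheduling

We use the PCP theorem of Dinur (2007) in the following form (see Manurangsi, 2026, Theorem 6). A 3SAT formula with $m$ clauses can be transformed in polynomial time into one with $m\,\mathrm{polylog}\,m$ clauses, in which each variable occurs a bounded number of times. Satisfiable formulas remain satisfiable. For an unsatisfiable formula, every assignment violates a fixed positive fraction of the new clauses.

A routine gadget turns this into a covering problem.

**Lemma 3** *There are constants $s\in\mathbb N$ and $\gamma\in(0,1)$ and a polynomial-time reduction with the following properties. It maps a 3SAT formula with $m$ clauses to a family $\mathcal F$ of $s$-element subsets of $\{1,\dots,d\}$, where $d\le m\,\mathrm{polylog}\,m$, $s$ divides $d$, and $d/s\le|\mathcal F|\le2d$.*

1. *If the formula is satisfiable, some members of $\mathcal F$ partition $\{1,\dots,d\}$.*
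2. *Otherwise, for every multiset of members, at least $\gamma d$ elements are not covered exactly once.*

*For any given $k\le d/s$, one can also make $sk$ divide $d$, while at most doubling $d$.*

The main step is a reduction that has the same parameter $k$ as the algorithm.

**Lemma 4** *There is a constant $c_1>0$ with the following property. Given a family from Lemma 3 with $sk$ dividing $d$, one can construct in time $d^{O(d/k)}$ a tabulated instance and a rational $G^*\le1$ such that $\mathrm{OPT}\le G^*$ in case 1, and*

$$\mathrm{OPT}\ge G^*+\frac{c_1}{kd^2}$$

*in case 2. Each process has $2d/k+1$ steps, each of length $\Omega(1/d)$. Their conditional success probabilities are reciprocals of integers of size $O(d)$.*

Appendices A.3 and A.4 contain the proofs.

**Theorem 3** *Problem (1) with tabulated profiles is strongly NP-hard, even when each table has a bounded number of entries. It has no fully polynomial approximation scheme unless $\mathrm P=\mathrm{NP}$.*

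**Proof:** Apply Lemma 4 with $k=d/s$. The reduction takes polynomial time, and each process has $2s+1$ steps. All survival values have polynomially bounded numerators and denominators. The gap is $\Omega(d^{-3})$, which proves the second statement.

Put $\varepsilon=c_1/(4kd^2)$. Choose an inverse-polynomial unit that is at most $\varepsilon$ times the shortest step. Round all jump points and $T$ up to multiples of this unit. Each grows by a factor between $1$ and $1+\varepsilon$. The same holds for $\mathrm{OPT}$, which is monotone in the success times and the deadline and scales linearly with them. The gap therefore survives. Measured in the new unit, all times are polynomially bounded integers. *Q.E.D.*

Our last result assumes the following statement.

**Hypothesis.** *There is no constant $c<1$ for which 3SAT with $m$ clauses can be decided in time $2^{O(m^c)}$.*

This is the clause form of the Almost-Exponential Time Hypothesis of Manurangsi (2026). We do not use the stronger Exponential Time Hypothesis, which that paper reports to have been refuted.

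**Theorem 4** *Assume the Hypothesis, and fix $0\le\alpha\le\beta$ with $\alpha+2\beta<1$. No deterministic algorithm computes a $(1+\varepsilon)$-optimal schedule for all tabulated instances and all $\varepsilon$ in time $|I|^{O(\varepsilon^{-\alpha})}2^{O(\varepsilon^{-\beta})}$. In particular, neither of the exponents $1/2$ and $1/3$ in Corollary 2 can be lowered.*

**Proof:** Let $\kappa_0=2\alpha/(1-\alpha)$. Since $\alpha<1/3$, we have $\kappa_0<1$. Also,

$$\alpha(2+\kappa_0)=\kappa_0,\qquad \beta(2+\kappa_0)=\frac{2\beta}{1-\alpha}<1.$$

We can therefore fix $\kappa\in(\kappa_0,1)$ with $\alpha(2+\kappa)<\kappa$ and $\beta(2+\kappa)<1$.

Apply Lemmas 3 and 4 with $k=\Theta(d^\kappa)$, and put $\varepsilon=c_1/(2kd^2)$. The cost of a $(1+\varepsilon)$-optimal schedule distinguishes the two cases. We have $\log|I|=O(d^{1-\kappa}\log d)$ and $1/\varepsilon=O(d^{2+\kappa})$. The logarithm of the total running time is thus

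$$O\big(d^{\,1-\kappa+\alpha(2+\kappa)}\log d+d^{\,\beta(2+\kappa)}\big).$$

Both exponents are less than $1$, and $d\le m\,\mathrm{polylog}\,m$. This contradicts the Hypothesis. The final statement consists of the cases $\alpha=0$ and $\alpha=\beta$. *Q.E.D.*

## 6. Conclusions

For tabulated profiles, a deadline turns a problem solved by a ratio rule into a strongly NP-hard one. Unless $\mathrm P=\mathrm{NP}$, no refinement of the chain theorem can give an exact polynomial algorithm for this case. The reserve theorem nevertheless confines the difficulty to a few long-running processes and the last grades of the schedule. It yields an approximation scheme for any number of processes, whose trade-off between input size and accuracy has optimal exponents under the Hypothesis.

Our results concern the linear cost used in the $n$-process chain theorem. They do not cover the general differentiable costs that Finkelstein et al. allow for two processes. We have not settled the boundary $\alpha+2\beta=1$, and we have not optimized the constants or tested the algorithm experimentally.

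## Appendix A. Formal Proofs

### A.1 Proof of Lemma 1

Put $\zeta=\varepsilon^5$ and $\kappa=\sqrt{\eta/\Lambda}$, so that $\zeta\le\kappa^2\le\eta$. Monotonicity gives $\xi\varphi(w(\xi))\le1$. For $\xi\ge\varepsilon$, we therefore have $e^{w(\xi)}\le2/\varepsilon$ and $1+w(\xi)\le\Lambda$.

There are at most $\varepsilon^{-3}$ multiples of $\varepsilon^2$ in $[\varepsilon,\lceil1/\eta\rceil]$. Label each such point $\xi$ by $\lfloor\sqrt{w(\xi)}/\kappa\rfloor$, and keep the first and last point with each label. At most $2(\Lambda/\sqrt\eta+1)\le4\Lambda/\sqrt\eta$ points remain, so they form a grid. Each bounded cell either has equally labeled endpoints or has length $\varepsilon^2$.

For a bounded cell $K$, let $a\ge b$ be the values of $w$ at its endpoints. On $K$, $w$ lies in $[b,a]$ and $\hat w$ lies in $[b-\zeta,a+\zeta]$. We bound the integral of $\varphi(\hat w)-\varphi(w)$ over each kind of cell.

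*Cells with equal labels.* Here $a-b\le2\kappa\sqrt b+\kappa^2\le3$. Convexity gives $\varphi(w)\ge\varphi(b)+e^b(w-b)$. Taylor's theorem gives

$$\varphi(\hat w)\le\varphi(b)+e^b(\hat w-b)+\tfrac12e^{a+\zeta}(a-b+\zeta)^2.$$

The integrals of $w$ and $\hat w$ over $K$ differ by at most $\zeta$. The cell therefore contributes at most

$$e^b\zeta+O\big(|K|\,e^b(\kappa^2b+\kappa^4)\big).$$

We have $e^b=1+\varphi(b)$ and $be^b\le(1+b)\varphi(b)\le\Lambda\varphi(b)$. Also, $\sum_K|K|\varphi(b)\le1$ and $\sum_K|K|\le2/\eta$. These cells contribute a total of

$$O\big(\varepsilon^{-4}\zeta+\kappa^2\Lambda+\kappa^4/\eta\big)=O(\eta).$$

*Other bounded cells.* Each contributes at most

$$\varepsilon^2(e^{a+\zeta}-e^b)\le\varepsilon^2(e^a-e^b)+4\varepsilon^6.$$

The differences $e^a-e^b$ sum to at most $1/\varepsilon$, so the total is $O(\varepsilon)$.

*The unbounded cell $K$.* Here $w\le\eta$, so $\hat w\le2\eta\le2$. Hence $\varphi(\hat w)\le\hat w+2\hat w^2\le(1+4\eta)\hat w$, and

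$$\int_K\varphi(\hat w)\le(1+4\eta)\Big(\int_Kw+\zeta\Big)\le\int_K\varphi(w)+O(\eta).$$

Adding the three estimates proves the lemma. *Q.E.D.*

### A.2 Proof of Lemma 2

Replace each coordinate $v$ of each option by a positive multiple of $\zeta/(4n)$ in $[v,v+\zeta/(2n)]$. Every coordinate of a combination rises by an amount between $0$ and $\zeta/2$. Only an approximation of $v$ is needed, so the logarithms used in Section 4.2 can be handled in polynomial time.

Place the lists at the leaves of a balanced binary tree with $h=O(\log N)$ levels, and put $\vartheta=\zeta/(8\Lambda h)$. The candidates at a leaf are its options. The candidates at an inner node are all pairs of combinations retained at its two children.

At each node, discard candidates with a coordinate above $4\Lambda$. Group the others by the values $\lfloor\log_{1+\vartheta}v\rfloor$ of their coordinates, and retain one of largest weight from each group. Each coordinate has $O(\vartheta^{-1}\log(16n\Lambda/\zeta))$ possible group values. This gives the stated running time.

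Fix a combination whose original coordinates are at most $\Lambda$. Its rounded coordinates are at most $2\Lambda$. By induction, its restriction to a subtree with $t$ levels has a retained representative of at least the same weight, whose coordinates agree with its own within a factor $(1+\vartheta)^t$. Since $(1+\vartheta)^h\le1+\zeta/(4\Lambda)$, no candidate needed in this induction exceeds $4\Lambda$.

At the root, the rounded coordinates differ by at most $\zeta/2$. The original coordinates therefore differ by at most $\zeta$. *Q.E.D.*

### A.3 Proof of Lemma 3

Apply Dinur's theorem, and delete variables that do not occur. Let $s\ge4$ be a constant larger than the number of occurrences of any variable.

For each occurrence of a variable $v$ in a clause $C$, create elements $(v,C,0)$ and $(v,C,1)$. Give a variable with $t$ occurrences $s-t$ private elements, and give a clause with $t$ variables $s-t$ private elements. Then $d$ is $s$ times the total number of variables and clauses.

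The family has two kinds of sets.

- For each variable $v$ and value $b$, take the private elements of $v$ and all elements $(v,C,b)$.
- For each clause $C$ and each assignment $a$ to its variables that satisfies it, take the private elements of $C$ and all elements $(v,C,1-a(v))$.

All sets have size $s$, and their number is between $d/s$ and $8d/s\le2d$. A satisfying assignment gives a partition.

Now take any multiset of these sets, and call an element *good* if it is covered exactly once. If the private elements of a variable are good, exactly one of its sets is chosen, and we give it the corresponding value. Set the other variables arbitrarily.

A clause is satisfied if its private elements, its occurrence elements and the private elements of its variables are all good. Each element is relevant to at most $s$ clauses, and $d$ is at most $4s$ times the number of clauses. For an unsatisfiable formula, a fixed positive fraction of the elements are therefore not good.

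To make $sk$ divide $d$, add fewer than $k$ disjoint $s$-element sets on new elements. This at most doubles $d$, and we take $\gamma$ to be half the preceding fraction. *Q.E.D.*

### A.4 Proof of Lemma 4

*Parameters.* Put

$$M=2d,\quad\theta=\frac1{100},\quad g=\frac\theta k,\quad p=\frac{\theta^2}{M},\quad q=1-p,\quad\delta=\theta g.$$

Note that $p\le pM/k=\theta g$. Define

$$\psi(\nu)=q^{-\nu}-1-p\nu,\qquad\lambda_j=\frac{\psi(j+1)-\psi(j-1)}2\quad(1\le j<M).$$

For $1\le j\le M$, the difference $\psi(j)-\psi(j-1)=p(q^{-j}-1)$ lies in $[jp^2,2jp^2]$. Hence

$$jp^2\le\lambda_j\le2Mp^2\le p,\qquad 0\le\psi(j)\le1\qquad(1\le j<M).$$

The second differences of $\psi$ are at least $p^2$. For all integers $\nu\ge0$, it follows that

$$\psi(\nu)\ge\psi(j)+\lambda_j(\nu-j)+\tfrac12p^2|\nu-j|. \tag{11}$$

For $1\le j<M$, let

$$\Delta_j=\frac{\delta\,\lambda_{M-j}}{2M^2p^2}.$$

Then $\sum_j\Delta_j\le\delta$, and $\Delta_j\ge\delta/(4M)$ for $j\le d$. The product $\Delta_j\lambda_j$ is unchanged by $j\mapsto M-j$.

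Define $r_M=1$ and $r_j=r_{j+1}+\Delta_j$, so that all $r_j$ lie in $[1,1+\delta]$. Finally, put

$$\Pi^*=\sum_j\Delta_j\psi(j)\le\delta,\qquad T=kg+Mp+\frac g2-\Pi^*,$$

$$Q^*=(1-g)^kq^M\ge\frac12,\qquad G^*=1-Q^*\Big(1-\frac g2\Big).$$

*Processes.* A *gate* is a step of length $g$ with conditional success probability $g$. A *tick at position $j$* is a step of length $pr_j$ with conditional success probability $p$.

There is one process for each sequence of $d/(sk)$ members of $\mathcal F$. It begins with a gate. For every occurrence of an element $j$ in these sets, it has one tick at position $j$ and one at position $M+1-j$. Its $M/k$ ticks follow the gate in order of non-decreasing $r_j$, and after them it cannot succeed.

There are at least $k$ processes, and each has total length less than $T$. The construction takes time $d^{O(d/k)}$.

*The cost of an allocation.* Suppose that $x$ contains $u$ gates and $v$ ticks, of which $\nu_j$ have position at most $j$. Along each process, the ratio of step length to conditional success probability is non-decreasing. Thus $y_i(r,x_i)$ is the end of the last allocated step whose ratio is at most $r$, or $0$ if there is none.

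It follows that $P_x(r)=1$ for $r<1$, and $P_x(r)=Q_xq^{-\nu_j}$ for $r_{j+1}\le r<r_j$. Also, $L_x=ug+vp+p\sum_j\Delta_j\nu_j$. Substitution in (3) gives

$$1-G(x)=(1-g)^uq^v\,\big(1+ug+vp-T-\Pi\big),\qquad\Pi=\sum_j\Delta_j\psi(\nu_j). \tag{12}$$

Call $x$ *regular* if it consists of exactly $k$ complete processes. Then $v=M$, and

$$G(x)=G^*+Q^*(\Pi-\Pi^*). \tag{13}$$

Ticks come in mirrored pairs, so a regular allocation satisfies $\nu_{M-j}=M-\nu_j$. The symmetry of $\Delta_j\lambda_j$ now gives

$$\sum_j\Delta_j\lambda_j(\nu_j-j)=0. \tag{14}$$

*Case 1.* Split the partition into $k$ groups of $d/(sk)$ sets. These define a regular allocation with $\nu_j=j$ for all $j$. By (13) and Claim 1, $\mathrm{OPT}\le G^*$.

*Case 2.* Let $x$ be optimal, and suppose first that $u\le k$. Then $v\le M$, so

$$T-L_x\ge(k-u)g+g/2-\delta-Mp\delta>(k-u)g+g/4.$$

Appending a step that ends before $T$ strictly reduces the cost. If $u<k$, another gate could be appended. If a started process were incomplete, its next tick, of length at most $2p<g/4$, could be appended. Hence $x$ is regular.

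Put $\nu_0=0$. The sets of the $k$ chosen processes cover element $j\le d$ exactly $\nu_j-\nu_{j-1}$ times. This number differs from $1$ for at least $\gamma d$ elements, so $\sum_{j\le d}|\nu_j-j|\ge\gamma d/2$. By (11) and (14),

$$\Pi-\Pi^*\ge\frac\delta{4M}\cdot\frac{p^2}2\cdot\frac{\gamma d}2=\frac{\gamma\theta^6}{128\,kd^2}.$$

Equation (13) gives the required gap, with $c_1=\gamma\theta^6/256$.

Suppose now that $u=k+a$ with $a\ge1$, and write $v=M+b$. The started processes have $\omega=aM/k-b\ge0$ ticks that are not allocated. Compare $x$ with the regular allocation formed by completing any $k$ of these processes. Each $\nu_j$ is at least the corresponding value for that allocation minus $\omega$. By (11), (14) and $\sum_j\Delta_j\lambda_j\le\delta p$, we get $\Pi\ge\Pi^*-\delta p\omega$. Then (12) gives

$$\frac{1-G(x)}{Q^*}\le(1-g)^aq^b(1+y),\qquad y=ag+bp-\frac g2+\delta p\omega. \tag{15}$$

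We can also write $y=ug+vp-T-\Pi^*+\delta p\omega$. Since $ug+vp\le L_x\le T<1/50$ and $p\omega\le\theta ug$, we have $|y|\le1/2$. Therefore $\ln(1+y)\le y-y^2/4$. We also have

$$\ln(1-g)\le-g-g^2/2,\qquad b\ln q\le-bp+|b|p^2.$$

The logarithm of the right side of the inequality in (15) is thus at most

$$-\frac g2-\frac{ag^2}2+|b|p^2+\delta p\omega-\frac{y^2}4. \tag{16}$$

We have $p\omega\le\theta ag+|b|p$. Together with the definition of $y$, this gives $|b|p\le2|y|+2ag$. Since $p$ and $\delta$ are at most $\theta g$,

$$|b|p^2+\delta p\omega\le4\theta g|y|+5\theta ag^2.$$

Moreover, $4\theta g|y|-y^2/4\le16\theta^2g^2$. As $a\ge1$, expression (16) is at most $-g/2-g^2/3$.

Using $e^{-t}\le1-t+t^2/2$ for $t\ge0$, and $g\le1/100$, we conclude that

$$1-G(x)\le Q^*\Big(1-\frac g2-\frac{g^2}5\Big).$$

Hence $G(x)\ge G^*+g^2/10\ge G^*+c_1/(kd^2)$. *Q.E.D.*
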